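# Non-Asymptotic Analysis of Double-Scattering Channels with Arbitrary Constellations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sum mutual information of a multiple-input multiple-output (MIMO) multiple access channel (MAC) with correlated double scattering and Gaussian scattering matrices. Each of the $K$ users sends independent symbols through a fixed linear precoder. A deterministic expression, which for Gaussian symbols is that of Hoydis, Couillet and Debbah, is shown to approximate the mutual information at every system size. For a given finite constellation, the error is $O(\sqrt{Kd}\log d)$ nats in mean, where $d$ counts all antennas and scatterers. The constant depends only on the constellation, and not on the signal-to-noise ratio (SNR), the correlation matrices, the precoders or the ratios of the dimensions. Arbitrary symbols of finite variance cost a further factor that is polylogarithmic in $d$ and the SNR. For every finite constellation, we also give channels on which the error is at least of order $\sqrt{Kd}$.

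## I. Introduction

A MIMO channel with few scatterers can have low rank even when its antennas are uncorrelated. The double-scattering model [1] captures this effect by a product of two Gaussian matrices and three correlation matrices.

Hoydis, Couillet and Debbah [2], [3] found a deterministic equivalent for the mutual information of the double-scattering MAC. Their theorem assumes Gaussian inputs, a fixed SNR, a fixed number of users, correlation matrices of bounded norm and dimensions that grow proportionally. It gives no rate. In the same regime, Zhang and Song [4] proved a central limit theorem for one user and an $O(N^{-2})$ error for the mean per receive antenna. Two-hop extensions appear in [5].

Practical transmitters use finite constellations, for which the mutual information is not a spectral statistic. Following Tanaka [6], the non-rigorous replica method has produced formulas for correlated MACs [7], [8] and relay chains [9]. Proofs are known for i.i.d. Gaussian channels [10], [11] and for multi-layer models with i.i.d. Gaussian matrices [13], [14]. The closest rigorous result is due to Barbier, Macris, Maillard and Krzakala [12]. It covers products of real i.i.d. matrices whose last factor is Gaussian, acting on i.i.d. bounded symbols. These are limit theorems at fixed SNR, and they do not treat the correlated double-scattering MAC.

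This paper extends the main theorem of [2] to precoded independent symbols with arbitrary laws, and replaces the limit by an inequality valid at all sizes. The formula has the form that the replica method suggests, and the main contribution is the error bound. For finite constellations, the bound is uniform in the SNR, the correlation matrices and the precoders, and its worst-case order is optimal up to one logarithm. For one user with Gaussian symbols in the regime of [4], the estimate of [4] remains sharper.

The key idea is to interpolate Rényi entropies of order $1+\kappa$, with $\kappa$ small and of either sign. This amounts to keeping the replica number slightly away from one. The resulting partition function obeys a *linear* differential inequality at every finite size, so no concentration of overlaps is needed. The interpolating channel, the adaptive path and the use of Liouville's formula come from [12], [15]. Removing one random matrix at a time follows [3], [14].

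## II. System model

A receiver with $N$ antennas observes

$$y=\sum_{k=1}^K H_kx_k+\sqrt\rho\,z,\qquad H_k=\frac{1}{\sqrt{N_kn_k}}R_k^{1/2}W_{1,k}S_k^{1/2}W_{2,k}T_k^{1/2},$$

where $z\sim\mathcal{CN}(0,I)$ and $\rho>0$. The matrices $W_{1,k}\in\mathbb C^{N\times N_k}$ and $W_{2,k}\in\mathbb C^{N_k\times n_k}$ are independent with i.i.d. $\mathcal{CN}(0,1)$ entries. The matrices $R_k,S_k,T_k$ are deterministic and positive semidefinite.

**A1.** User $k$ sends $x_k=P_ks_k$ with $P_k\in\mathbb C^{n_k\times n_k}$ deterministic. The entries of $s_1,\dots,s_K$ have zero mean and unit variance. They are independent of each other, of the fading and of the noise.

The symbols need not be identically distributed. We write $Q_k=P_kP_k^{\sf H}$ and discard any user for which $R_k$, $S_k$ or $T_k^{1/2}P_k$ is zero. For a given realization of the fading, known at the receiver, let

$$I_N(\rho)=\tfrac1N I(x_1,\dots,x_K;y)$$

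in nats. The input of user $k$ enters our formula through a channel without fading:

$$\mathcal I_k(g)=I\big(s_k;\sqrt g\,T_k^{1/2}P_ks_k+z_k\big),\qquad z_k\sim\mathcal{CN}(0,I).$$

By [16], $\mathcal I_k$ is concave and differentiable, and $\mathcal I_k'(g)$ is the minimum mean-square error (MMSE) in estimating $T_k^{1/2}P_ks_k$. In particular, $0<\mathcal I_k'\le\operatorname{tr}T_kQ_k$.

## III. Main results

Only A1 is assumed. Throughout, $C$ denotes a universal constant whose value may change. The first theorem defines the approximation.

**Theorem 1 (Fundamental equations).** *The $3K$ equations*

$$\begin{aligned}\bar g_k&=\frac1{n_k}\mathcal I_k'(g_k),\\ g_k&=\frac{\delta_k}{n_k}\operatorname{tr}S_k(I+\bar g_k\delta_kS_k)^{-1},\\ \delta_k&=\frac1{N_k}\operatorname{tr}R_k\Big(\rho I+\sum_l\frac{n_l\bar g_lg_l}{N_l\delta_l}R_l\Big)^{-1}\end{aligned}\tag{1}$$

*have a positive solution. On the set of positive solutions, the function*

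$$\begin{aligned}V={}&\frac1N\log\det\Big(I+\frac1\rho\sum_k\frac{n_k\bar g_kg_k}{N_k\delta_k}R_k\Big)\\&+\frac1N\sum_k\big[\log\det(I+\bar g_k\delta_kS_k)+\mathcal I_k(g_k)-2n_k\bar g_kg_k\big]\end{aligned}$$

*attains its minimum, which we denote by $\bar I_N(\rho)$.*

**Remark 1.** For circular Gaussian symbols, $\mathcal I_k(g)=\log\det(I+gT_k^{1/2}Q_kT_k^{1/2})$. Then (1) and $V$ are those of [2], where the solution is shown to be unique. Uniqueness is not claimed for other symbols. If $P_k^{\sf H}T_kP_k$ is diagonal, $\mathcal I_k$ is a sum of scalar mutual informations. In general it may be costly to evaluate.

To state the error bound, put

$$d=N+\sum_k(N_k+n_k),\qquad \mathsf{snr}=\sum_k\frac{\operatorname{tr}R_k\operatorname{tr}S_k\operatorname{tr}T_kQ_k}{\rho N_kn_k}.$$

If all symbols have finite support, let $p_{\min}$ be the smallest probability of a constellation point. Otherwise let $p_{\min}=0$. Define

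$$b=\min\{\log(e/p_{\min}),\ \log(d+\mathsf{snr})\}\ge1.$$

**Theorem 2 (Mutual information).** *Under A1, for all dimensions, all $\rho>0$ and all $\nu\ge1$,*

$$\Big(\mathbb E\,|I_N(\rho)-\bar I_N(\rho)|^\nu\Big)^{1/\nu}\le C\nu\,\frac{b\sqrt{Kd}\,\log(bd)}{N}.\tag{2}$$

The case $\nu=1$ bounds the error in the ergodic mutual information. The next corollary contains [2, Theorem 2], whose assumptions imply $\mathsf{snr}=O(N)$.

**Corollary 1 (Large system limit).** *Let $K$ be fixed, $d=O(N)$ and $\mathsf{snr}\le N^{O(1)}$. Then $I_N-\bar I_N\to0$ almost surely and $\mathbb EI_N-\bar I_N=O(N^{-1/2}\log^2N)$. For a fixed finite constellation, no condition on $\mathsf{snr}$ is needed and the rate is $O(N^{-1/2}\log N)$.*

The bound also justifies using $\bar I_N$ for precoder design.

**Corollary 2 (Precoding).** *Fix finite constellations and any set of precoders $(P_1,\dots,P_K)$. Let $\varepsilon$ be the right side of (2) with $\nu=1$ and $b=\log(e/p_{\min})$. At every SNR, a maximizer of $\bar I_N$ over this set achieves the supremum of $\mathbb EI_N$ to within $2\varepsilon$.*

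### A. The Rayleigh product channel

Without correlation, the system (1) for one user reduces to a single equation.

**Corollary 3 (Rayleigh product channel).** *Let $K=1$, $N_1=S$ and $n_1=n$. Let $R_1,S_1,T_1,P_1$ be identity matrices. Let the symbols be i.i.d., so that $\mathcal I_1=n\iota$ for a scalar mutual information $\iota$. Then*

$$N\bar I_N=\min\Big[n\iota(g)-N\log\Big(1-\frac wN\Big)-S\log\Big(1-\frac wS\Big)-2w\Big],$$

*where $w=ng\iota'(g)$ and the minimum is over all $g>0$ with*

$$w<\min(N,S),\qquad g=\frac N{n\rho}\Big(1-\frac wN\Big)\Big(1-\frac wS\Big).$$

Parallel copies of this channel show that the factor $\sqrt{Kd}$ in (2) is necessary.

**Theorem 3 (Optimality).** *Let the symbols be i.i.d. with a fixed law of finite support. There are an integer $\beta$, a constant $c>0$ and a compact interval $\mathcal R\subset(0,\infty)$, depending only on this law, with the following property. For any $K,M\ge1$, take $N=KM$, $N_k=M$ and $n_k=\beta M$. Let $S_k,T_k,P_k$ be identity matrices, and let $R_k$ project onto the $k$th group of $M$ antennas. Then*

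$$\sup_{\rho\in\mathcal R}|\mathbb EI_N(\rho)-\bar I_N(\rho)|\ge c\,\frac{\sqrt{Kd}}N.$$

## IV. Examples

Both examples are evaluations of the bounds above, not simulations.

First take uniform QPSK, a fixed number of users and $N_k=n_k=N$. The error per receive antenna is $O(N^{-1/2}\log N)$. This remains true if the SNR and the condition numbers of the correlation matrices grow arbitrarily fast with $N$.

Next take $K=N/n$ QPSK users, each with $n$ antennas and $n$ scatterers. Then $d=3N$ and the error per receive antenna is $O(n^{-1/2}\log N)$. It vanishes whenever $n/\log^2N\to\infty$, so the number of users may be almost proportional to $N$. For bounded $n$, Theorem 2 gives no convergence.

## V. Conclusion

For precoded independent symbols, the mutual information of the double-scattering MAC has a deterministic approximation with an error bound at every finite size. For a finite constellation, the worst-case error of the unnormalized ergodic mutual information lies between the orders $\sqrt{Kd}$ and $\sqrt{Kd}\log d$, and the upper bound holds for every SNR and correlation. We have not determined whether the logarithm is needed, and the constant has not been optimized.

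## VI. Appendix

### A. Proof of Theorem 1

Call a function $f_k$ on $[0,\infty)$ *admissible* if it is concave, nondecreasing, Lipschitz and zero at zero. Let $f_k^*(q)=\sup_{g\ge0}[f_k(g)-gq]$. For vector arguments, write $f(g)=\sum_kf_k(g_k)$ and $f^*(q)=\sum_kf_k^*(q_k)$. Given nonzero matrices $A_k\succeq0$, set

$$\Sigma_q=I+\sum_kq_kA_k,\qquad\Lambda(q)=\log\det\Sigma_q,\qquad\mathcal T(A,f)=\min_{q\ge0}[\Lambda(q)+f^*(q)].$$

The minimum exists because $\Lambda$ is increasing, while $f_k^*$ is lower semicontinuous and vanishes beyond the Lipschitz constant of $f_k$.

Let $q\ge0$ and $r=\nabla\Lambda(q)$, so that $0<r_k\le\operatorname{tr}A_k$. Let $q'$ be a supergradient of $f$ at $r$. Since $f^*(q')=f(r)-r\cdot q'$ and $\Lambda$ is concave,

$$\mathcal T\le\Lambda(q')+f^*(q')\le\Lambda(q)+f(r)-r\cdot q\le\Lambda(q)+f^*(q).\tag{3}$$

This is an instance of Toland's duality [17]. It shows that $\mathcal T$ is also the minimum over $q$ of the third member of (3). We obtain the following stability property.

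(S) Changing each admissible $f_k$ by at most $a_k$ on $[0,\operatorname{tr}A_k]$ changes $\mathcal T$ by at most $\sum_ka_k$.

Now take

$$A_k=\frac{R_k}{\rho N_k},\qquad D_k=\frac{S_k}{n_k},\qquad B_k=T_k^{1/2}P_k,$$

and define

$$\Lambda_k(\delta,\mu)=\log\det(I+\delta\mu D_k),\qquad J_k(\delta)=\min_{\mu\ge0}[\Lambda_k(\delta,\mu)+\mathcal I_k^*(\mu)].$$

Thus $J_k(\delta)=\mathcal T(\delta D_k,\mathcal I_k)$ for $\delta>0$. The function $J_k$ is admissible, since it is an infimum of concave nondecreasing functions and $0\le J_k(\delta)\le\delta\operatorname{tr}D_k\operatorname{tr}T_kQ_k$. We prove that

$$N\bar I_N=\mathcal T(A,J).\tag{4}$$

With $\mu_k=n_k\bar g_k$ and $q_k=\mu_kg_k/\delta_k$, the system (1) reads

$$\mu_k=\mathcal I_k'(g_k),\qquad g_k=\partial_\mu\Lambda_k(\delta_k,\mu_k),\qquad\delta=\nabla\Lambda(q).$$

At any positive solution, (3) gives

$$NV=\Lambda(q)-\delta\cdot q+\sum_k[\Lambda_k(\delta_k,\mu_k)+\mathcal I_k^*(\mu_k)]\ge\Lambda(q)-\delta\cdot q+J(\delta)\ge\mathcal T(A,J).$$

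Conversely, let $q^0$ attain $\mathcal T(A,J)$ and put $\delta=\nabla\Lambda(q^0)$. Let $\mu_k$ attain $J_k(\delta_k)$ and put $g_k=\partial_\mu\Lambda_k(\delta_k,\mu_k)>0$. At a minimizer, all of (3) holds with equality. For the inner problem, the last equality says that $g_k$ maximizes $\mathcal I_k(g)-g\mu_k$. Hence $\mu_k=\mathcal I_k'(g_k)>0$.

The number $q_k=\mu_kg_k/\delta_k=\partial_\delta\Lambda_k(\delta_k,\mu_k)>0$ is a supergradient of $J_k$ at $\delta_k$. For the outer problem, equality in (3) shows that $q$ also attains $\mathcal T(A,J)$, and that the tangent plane of $\Lambda$ at $q^0$ touches $\Lambda$ at $q$. Hence $\nabla\Lambda(q)=\delta$. This is a positive solution with $NV=\mathcal T(A,J)$. ∎

### B. Proof of Theorem 2

Let $0<|\kappa|\le1/8$ and $\alpha=1+\kappa$. For a random vector $X\in\mathbb C^M$, let $p$ be the density of $X+z$, where $z\sim\mathcal{CN}(0,I)$ is independent of $X$. Define

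$$\Phi(X)=I(X;X+z),\qquad Z(X)=(\alpha\pi^\kappa)^M\int p^\alpha=\alpha^M\,\mathbb E\big[(\pi^Mp(X+z))^\kappa\big].$$

We have $Z(0)=1$, and $Z$ is multiplicative over independent blocks. Since $\mathbb E\log(\pi^Mp(X+z))=-\Phi(X)-M$, Jensen's inequality gives

$$\log Z(X)\ge-\kappa\Phi(X)-\kappa^2M.\tag{5}$$

Upper bounds on $Z$ for both signs of $\kappa$ therefore bound $\Phi$ from both sides. The next proposition carries such bounds through one layer of Gaussian matrices.

**Proposition 1.** *Let $A_1,\dots,A_K\succeq0$ be nonzero $M\times M$ matrices and let $f_1,\dots,f_K$ be admissible. Let $G_k$ be independent standard complex Gaussian $M\times m_k$ matrices, and put $m=\sum_km_k$. Let $(\omega,\xi)$ be independent of them, where $\xi=(\xi_1,\dots,\xi_K)$, with $\xi_k\in\mathbb C^{m_k}$, is bounded given each value of $\omega$. Compute $Z$ conditionally on $(\omega,G)$. Suppose that, for some $\epsilon\ge0$,*

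$$\log\mathbb EZ(\sqrt{g_1}\xi_1,\dots,\sqrt{g_K}\xi_K)\le-\kappa f(g)+\epsilon\quad\text{for all }g\ge0.\tag{6}$$

*Then, for every $\Omega\ge\max\{M+m,\ \sup f,\ 1/|\kappa|\}$,*

$$\log\mathbb EZ\Big(\sum_kA_k^{1/2}G_k\xi_k\Big)\le-\kappa\mathcal T(A,f)+\epsilon+C(K+\kappa^2m)\log\Omega.\tag{7}$$

We make two reductions. Rescaling $A_k$, $\xi_k$ and the argument of $f_k$ leaves $\mathcal T$ unchanged, so we assume $\operatorname{tr}A_k=1$. We also restrict all expectations to those $\omega$ for which $\xi$ is bounded by a large fixed number. This preserves (6), and monotone convergence removes the restriction from (7). Put $\eta=\Omega^{-2}$, and note that $0\le\mathcal T\le f^*(0)\le\Omega$.

#### 1) The differential inequality

Let $p$ be the joint density, given $(\omega,G)$, of

$$y=\sqrt t\sum_kA_k^{1/2}G_k\xi_k+\Sigma_q^{1/2}z,\qquad u_k=\sqrt{g_k}\,\xi_k+z_k,$$

with independent standard noises. Set

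$$\mathcal Z(t,q,g)=(\alpha\pi^\kappa)^{M+m}\,\mathbb E\int p^\alpha,\qquad F=-\kappa^{-1}\log\mathcal Z.$$

The left side of (7) is $\log\mathcal Z(1,0,0)$, and (6) says that

$$\log\mathcal Z(0,q,g)\le-\kappa[\Lambda(q)+f(g)]+\epsilon.\tag{8}$$

Since $\xi$ is bounded, the derivatives of $\log p$ grow at most polynomially in $(y,u,G)$. Also, $p$ has Gaussian tails outside a ball of radius $O(1+\|G\|)$. This justifies the differentiations and integrations by parts below.

**Lemma 1.** *For $t>0$, $q\ge0$ and $g>0$,*

$$0\le\partial_{q_k}F\le\partial_k\Lambda(q),\qquad0\le\partial_{g_k}F\le m_k/g_k.\tag{9}$$

*Moreover, $\tilde{\mathcal Z}=\mathcal Z\prod_kg_k^{9\kappa^2m_k}$ satisfies*

$$\partial_t\tilde{\mathcal Z}+\frac1\kappa\sum_k\partial_{q_k}\partial_{g_k}\tilde{\mathcal Z}\le0.\tag{10}$$

*Proof.* In this proof only, replace $u_k$ by $\xi_k+\sqrt{v_k}z_k$ with $v_k=1/g_k$, and let $p$ be the new density. Then $\mathcal Z$ is a constant multiple of $\mathcal Y\prod_kv_k^{\kappa m_k}$, where $\mathcal Y=\mathbb E\int p^\alpha$. Write $\ell=\log p$ and $\langle\,\cdot\,\rangle=\mathcal Y^{-1}\mathbb E\int p^\alpha(\cdot)$.

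Fix $k$ and write $v=v_k$. We use the Wirtinger derivatives

$$\partial_i=\sum_j(A_k^{1/2})_{ji}\frac{\partial}{\partial y_j},\qquad\partial_a=\frac{\partial}{\partial u_{k,a}},$$

and their conjugates $\bar\partial_i,\bar\partial_a$. Subscripts denote derivatives, so that $\ell_{i\bar a}=\partial_i\bar\partial_a\ell$. With $\Delta_y=\sum_i\partial_i\bar\partial_i$ and $\Delta_u=\sum_a\partial_a\bar\partial_a$,

$$\partial_{q_k}p=\Delta_yp,\qquad\partial_vp=\Delta_up.$$

Introduce

$$\begin{aligned}\Gamma&=\sum_i|\ell_i|^2,&\Pi_1&=\sum_{i,a}|\ell_{i\bar a}|^2,&\chi_1&=\operatorname{Re}\sum_{i,a}\ell_{i\bar a}\ell_{\bar i}\ell_a,\\ \Gamma'&=\sum_a|\ell_a|^2,&\Pi_2&=\sum_{i,a}|\ell_{ia}|^2,&\chi_2&=\operatorname{Re}\sum_{i,a}\ell_{ia}\ell_{\bar i}\ell_{\bar a}.\end{aligned}$$

Put $\Pi=\Pi_1+\Pi_2$ and $\chi=\chi_1+\chi_2$. By Cauchy–Schwarz, $\chi_j^2\le\Pi_j\Gamma\Gamma'$.

*First derivatives.* Integration by parts gives

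$$\partial_{q_k}\mathcal Y=-\alpha\kappa\mathcal Y\langle\Gamma\rangle,\qquad\partial_v\mathcal Y=-\alpha\kappa\mathcal Y\langle\Gamma'\rangle,$$

as well as $\alpha\langle\Gamma\rangle=-\langle\Delta_y\ell\rangle$ and $\alpha\langle\Gamma'\rangle=-\langle\Delta_u\ell\rangle$. The function $\ell+y^{\sf H}\Sigma_q^{-1}y+\sum_l\|u_l\|^2/v_l$ is convex. Hence $-\Delta_y\ell\le\partial_k\Lambda(q)$ and $-\Delta_u\ell\le m_k/v$. Since

$$\partial_{q_k}F=\alpha\langle\Gamma\rangle,\qquad\partial_{g_k}F=m_kv-\alpha v^2\langle\Gamma'\rangle,$$

we obtain (9).

*Mixed derivative.* Both $p$ and $p\ell_a$ solve the heat equation in $(q_k,y)$. It follows that $(\partial_{q_k}-\Delta_y)(p\Gamma')=-p\Pi$, and so

$$\partial_{q_k}\int p^\alpha\Gamma'=2\kappa\int p^\kappa\Gamma'\Delta_yp+\int p^\alpha\big[\kappa(\kappa-1)\Gamma\Gamma'-\Pi\big].$$

Using $\int p^\kappa\Gamma'\Delta_yp=-\int p^\alpha(\kappa\Gamma\Gamma'+\chi)$, we get

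$$\partial_{q_k}\partial_v\mathcal Y=\alpha\kappa\mathcal Y\langle\Pi+2\kappa\chi+\alpha\kappa\Gamma\Gamma'\rangle.\tag{11}$$

*Time derivative.* Let $X=\sqrt t\,G_k$. The contribution of $G_k$ to $\partial_t\mathcal Y$ is $\mathbb E\sum_{i,a}\bar\partial_{X_{ia}}\partial_{X_{ia}}\int p^\alpha$. Under the integral we may replace $\partial_{X_{ia}}$ by $\mathcal D=\partial_{X_{ia}}+u_{k,a}\partial_i$, because the added term integrates to zero. Differentiating the Gaussian kernels gives

$$\mathcal Dp=-v\,p_{i\bar a},\qquad\bar{\mathcal D}\mathcal Dp=v^2p_{i\bar ia\bar a}+v\,p_{i\bar i}.$$

Now use $\bar{\mathcal D}\mathcal Dp^\alpha=\alpha p^\kappa\bar{\mathcal D}\mathcal Dp+\alpha\kappa p^{\kappa-1}|\mathcal Dp|^2$ together with

$$\sum_{i,a}|p_{i\bar a}|^2=p^2(\Pi_1+2\chi_1+\Gamma\Gamma'),$$

$$\int p^\kappa\Delta_y\Delta_up=\sum_{i,a}\int(p^\kappa)_{\bar ia}\,p_{i\bar a}=\kappa\int p^\alpha(\Pi_1+\alpha\chi_1+\kappa\Gamma\Gamma').$$

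The contribution of $G_k$ to $\partial_t\mathcal Y$ is therefore

$$\alpha\kappa v^2\mathcal Y\langle2\Pi_1+(2+\alpha)\chi_1+\alpha\Gamma\Gamma'\rangle+m_kv\,\partial_{q_k}\mathcal Y.\tag{12}$$

*Cancellation.* Recall that $\partial_{g_k}=-v^2\partial_v$ and that $\mathcal Z$ contains the factor $v^{\kappa m_k}$. By (11) and (12), the contribution of index $k$ to $\partial_t\mathcal Z+\kappa^{-1}\sum_l\partial_{q_l}\partial_{g_l}\mathcal Z$ is

$$\alpha v^2\mathcal Z\,\big\langle-(1-2\kappa)\Pi_1-\Pi_2+\alpha\kappa\chi_1-2\kappa\chi_2\big\rangle.\tag{13}$$

We have

$$|\alpha\kappa\chi_1-2\kappa\chi_2|\le|\kappa|\sqrt{(\alpha^2+4)\Pi\Gamma\Gamma'}\le\tfrac12\Pi+3\kappa^2\Gamma\Gamma',$$

so the average in (13) is at most $\langle-\Pi/4+3\kappa^2\Gamma\Gamma'\rangle$. Integration by parts in $u_k$ gives

$$\alpha\langle\Gamma\Gamma'\rangle=-\langle\Gamma\Delta_u\ell+\chi\rangle\le\big\langle m_k\Gamma/v+\Pi+\tfrac12\Gamma\Gamma'\big\rangle.$$

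Thus $\langle\Gamma\Gamma'\rangle\le3\langle m_k\Gamma/v+\Pi\rangle$. Since $9\kappa^2<1/4$, expression (13) is at most

$$9\kappa^2m_kv\,\alpha\langle\Gamma\rangle\mathcal Z=-9\kappa\frac{m_k}{g_k}\partial_{q_k}\mathcal Z.$$

Summing over $k$ gives (10). ∎

#### 2) Proof of Proposition 1 for $\kappa<0$

By (9), $\tilde{\mathcal Z}$ is nondecreasing in $q$ and $g$, and both $\tilde{\mathcal Z}$ and $\partial_{g_k}\tilde{\mathcal Z}$ grow at most polynomially in $q$. Let $q^0$ attain $\mathcal T$, and put $r^0=\nabla\Lambda(q^0)$ and $r=(1+\eta)r^0$. Let $\mathsf P$ be the law of independent exponential variables $q_k$ with rates $|\kappa|r_k$. Define

$$\Psi(t)=\int\tilde{\mathcal Z}\big(t,q,(1+\eta-t)r\big)\,\mathsf P(dq).$$

By (10),

$$\Psi(1)-\Psi(0)\le\sum_k\int_0^1\!\!\int\big(|\kappa|^{-1}\partial_{q_k}-r_k\big)\partial_{g_k}\tilde{\mathcal Z}\,d\mathsf P\,dt\le0.$$

For the last inequality, integrate over a large cube first. The $k$th integrand times the density of $\mathsf P$ is an exact derivative in $q_k$. Its boundary term at zero is nonpositive, and its far boundary term vanishes in the limit.

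Monotonicity and (8) now give

$$\mathcal Z(1,0,0)\le(1+1/\eta)^{9\kappa^2m}\,e^{\epsilon+|\kappa|f((1+\eta)r)}\int e^{|\kappa|\Lambda}\,d\mathsf P.$$

Bounding $\Lambda$ by its tangent plane at $q^0$ shows that the integral is at most

$$(1+1/\eta)^Ke^{|\kappa|(\Lambda(q^0)-r^0\cdot q^0)}.$$

By concavity, $f((1+\eta)r)\le(1+\eta)^2f(r^0)\le f(r^0)+1$. Finally, $\Lambda(q^0)+f(r^0)-r^0\cdot q^0=\mathcal T$ by (3). This proves (7). ∎

#### 3) Proof of Proposition 1 for $\kappa>0$

For $j\in\{0,1,\dots\}^K$, put $\sigma_k=(1+\eta)^{j_k}$ and define the box

$$\mathcal B_j=\{(q,g):\ \eta^2\sigma_k\le q_k\le2\eta^2\sigma_k,\ \ \eta/\sigma_k\le g_k\le2\eta/\sigma_k\ \text{ for all }k\}.$$

We first bound $\mathcal Z$ at one point of each box, and then bound $\mathcal Z(1,0,0)$ by a sum over boxes. In every box $q_kg_k\ge\eta^3$, which is what makes the estimate independent of the SNR.

*Step 1: each $\mathcal B_j$ contains a point with*

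$$\log\mathcal Z(1-\eta,q,g)\le-\kappa\mathcal T+\epsilon+C(K+\kappa^2m)\log\Omega.\tag{14}$$

Let $c_k=9\kappa m_k$ and $\tilde F=F-\sum_kc_k\log g_k$. Inequality (10) becomes

$$\partial_t\tilde F\ge\nabla_q\tilde F\cdot\nabla_g\tilde F-\kappa^{-1}\sum_k\partial_{q_k}\partial_{g_k}\tilde F.\tag{15}$$

Put $\Theta(\tau,q)=\tau\Lambda(q/\tau)+2\sum_kc_k\log q_k$. For $\tau\in[\eta,1]$, starting from $(q^0,g^0)\in\mathcal B_j$, solve

$$\dot q=\nabla_g\tilde F(1-\tau,q,g),\qquad\dot g=\nabla_q\Theta(\tau,q).$$

By (9) and the bound $q_k\partial_k\Lambda(q)\le M$,

$$-\frac{c_k}{g_k}\le\dot q_k\le\frac{m_k}{g_k},\qquad\frac{2c_k}{q_k}\le\dot g_k\le\frac{M+2c_k}{q_k}.$$

Thus $g_k$ increases and $q_kg_k\ge\eta^3+c_k(\tau-\eta)$. Integrating $\dot q_k/q_k\ge-c_k/(q_kg_k)$ and $\dot q_k\le m_k/g_k^0$ yields

$$\frac1{1+c_k\eta^{-3}}\le\frac{q_k}{q_k^0}\le1+m_k\eta^{-3}.$$

The upper bound on $\dot g_k$ then gives $1\le g_k/g_k^0\le\Omega^C$. So the flow exists up to $\tau=1$ and changes each coordinate by a factor of at most $\Omega^C$.

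The flow map is injective, and the image of $\mathcal B_j$ has at most $\Omega^{CK}$ times its volume. Hence its Jacobian is at most $\Omega^{CK}$ at some starting point, which we fix. Since $\dot g$ does not depend on $g$, Liouville's formula gives

$$\int_\eta^1\sum_k\partial_{q_k}\partial_{g_k}\tilde F\,d\tau\le CK\log\Omega.\tag{16}$$

Let $r(\tau)=\nabla\Lambda(q/\tau)$. By (3),

$$\partial_\tau\Theta=\Lambda(q/\tau)-r\cdot q/\tau\ge\mathcal T-f(r).$$

Together with (15), this shows that along the flow

$$\frac d{d\tau}(\tilde F-\Theta)\le\kappa^{-1}\sum_k\partial_{q_k}\partial_{g_k}\tilde F+f(r)-\mathcal T.$$

Integrate, and call the endpoint $(q^1,g^1)$. Concavity, monotonicity and $f(0)=0$ give $\int_\eta^1f(r)\,d\tau\le f(\int_\eta^1r\,d\tau)\le f(g^1)$. By (8), $F(0,q^1,g^1)-\Lambda(q^1)\ge f(g^1)-\epsilon/\kappa$. The logarithmic terms in $\tilde F$ and $\Theta$ change by at most $C\kappa m\log\Omega$. Using (16) and $\Lambda\ge0$, we obtain

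$$F(1-\eta,q^0,g^0)\ge(1-\eta)\mathcal T-\frac{\epsilon+CK\log\Omega}\kappa-C\kappa m\log\Omega.$$

Since $\eta\mathcal T\le1$, this is (14).

*Step 2: decomposition by scales.* Let $\xi'$ be an independent copy of $\xi$ given $\omega$. Let $\mathbb E'$ average over it, and put $w=\xi-\xi'$. Then

$$\mathcal Z(1,0,0)=\alpha^M\,\mathbb E\Big[\Big(\mathbb E'e^{-\|z+\sum_kA_k^{1/2}G_kw_k\|^2}\Big)^\kappa\Big].$$

Let $\mathbf 1_j$ be the indicator that $\sigma_k/(1+\eta)<1+\|w_k\|^2\le\sigma_k$ for all $k$. These indicators sum to one. Split $G_k=\sqrt{1-\eta}\,G_k'+\sqrt\eta\,G_k''$ into independent standard Gaussian parts, and write $H'w=\sqrt{1-\eta}\sum_kA_k^{1/2}G_k'w_k$.

Let $\varphi_\Sigma$ be the $\mathcal{CN}(0,\Sigma)$ density. Averaging the exponential over $G''$ gives $\pi^M\varphi_{\Sigma'}(z+H'w)$, where $\Sigma'=I+\eta\sum_k\|w_k\|^2A_k$. When $\mathbf 1_j=1$,

$$\Sigma'\preceq\Sigma_{\eta\sigma}\preceq(1+\eta)(1+\eta K)\Sigma'.$$

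As $\eta M(K+1)\le1$, this implies $\varphi_{\Sigma'}\le e\,\varphi_{\Sigma_{\eta\sigma}}$. The function $x^\kappa$ is subadditive and concave, so

$$\mathcal Z(1,0,0)\le e^\kappa\sum_jY_j,\qquad Y_j=\alpha^M\,\mathbb E\Big[\big(\mathbb E'\mathbf 1_j\pi^M\varphi_{\Sigma_{\eta\sigma}}(z+H'w)\big)^\kappa\Big].\tag{17}$$

*Step 3: $Y_j\le2\mathcal Z(1-\eta,q,g)$ throughout $\mathcal B_j$.* Let $p$ and $\tilde p$ be the interpolating densities at $(1-\eta,q,g)$ and $(1-\eta,\eta\sigma,g)$. Since $q\le\eta\sigma$, the density $\tilde p$ is a convolution of $p$ with a probability measure. The inequalities of Hölder and Young give $\int p\tilde p^\kappa\le\int p^\alpha$. Therefore

$$\mathcal Z(1-\eta,q,g)\ge\alpha^{M+m}\,\mathbb E\Big[\Big(\mathbb E'\mathbf 1_j\pi^M\varphi_{\Sigma_{\eta\sigma}}(z+\zeta+H'w)\,e^{-\sum_k\|z_k+\sqrt{g_k}w_k\|^2}\Big)^\kappa\Big],$$

where $\zeta\sim\mathcal{CN}(0,\sum_kq_kA_k)$ is independent of the rest.

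As a function of $(\zeta,z_1,\dots,z_K)$, the expression in square brackets is a convex function times the even weight

$$\exp\Big(-\kappa\zeta^{\sf H}\Sigma_{\eta\sigma}^{-1}\zeta-\kappa\sum_k\|z_k\|^2\Big).$$

Convexity holds because a positive power of a Laplace transform is log-convex. These variables are symmetric, so evaluating the convex factor at zero can only decrease the expectation. The weight has mean at least $\alpha^{-m}e^{-2\kappa\eta M}$. Also, $\sum_kg_k\|w_k\|^2\le2\eta K$ when $\mathbf 1_j=1$. Hence $\mathcal Z(1-\eta,q,g)\ge e^{-2\kappa\eta(M+K)}Y_j\ge Y_j/2$.

*Step 4: summation.* At most $\Omega^{CK}$ indices have $\max_kj_k<16\Omega^3$. For these, use Steps 1 and 3. For the others,

$$\tfrac12\log\max_k\sigma_k\ge4\Omega\ge M+\log(1/\eta)+\mathcal T.$$

Since $\det\Sigma_{\eta\sigma}\ge\eta\max_k\sigma_k$, it follows that

$$Y_j\le\alpha^M(\eta\max_k\sigma_k)^{-\kappa}\le e^{-\kappa\mathcal T}\prod_k\sigma_k^{-\kappa/(2K)}.$$

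These terms sum to at most $e^{-\kappa\mathcal T}(1+4K/(\kappa\eta))^K\le e^{-\kappa\mathcal T}\Omega^{CK}$. Substituting in (17) proves (7). ∎

#### 4) The channel without fading

**Lemma 2.** *Let $s\in\mathbb C^n$ have independent, finitely supported entries whose atoms all have probability at least $e^{-b}$, where $b\ge1$. For every $n\times n$ matrix $B$ and $|\kappa|\le1/(8b)$,*

$$\log Z(Bs)\le-\kappa\Phi(Bs)+C\kappa^2nb^2.$$

*Proof.* Write $\operatorname{Ent}Y=\mathbb EY\log Y-\mathbb EY\log\mathbb EY$. We use three standard facts [18, Chapters 4–6].

- For a function of independent variables, $\operatorname{Ent}Y$ is at most the sum of the expected entropies in the individual variables.
- For every $c>0$, $\operatorname{Ent}Y\le\mathbb E[Y\log(Y/c)-Y+c]$.
- For $z\sim\mathcal{CN}(0,I)$ and real $\psi$, $\operatorname{Ent}e^{\lambda\psi(z)}\le\lambda^2\mathbb E[e^{\lambda\psi}\sum_a|\partial_a\psi|^2]$.

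Let $u=Bs+z$ have density $p$, and put $\psi=\log(\pi^np(u))$. Take $|\lambda|\le1/(8b)$. As in Lemma 1,

$$(1+\lambda)\int p^{1+\lambda}\sum_a|\partial_a\log p|^2\le n\int p^{1+\lambda}.$$

So $z$ contributes at most $2n\lambda^2\mathbb Ee^{\lambda\psi}$ to $\operatorname{Ent}e^{\lambda\psi}$.

For the symbol $s_j$, let $L_j=\log[\Pr(s_j\mid u)/\Pr(s_j)]$. Then $\psi+L_j=\log(\pi^np(u\mid s_j))$. This is a function of $z$ and the other symbols only, because conditioning on $s_j$ translates the density. Taking $c=e^{\lambda(\psi+L_j)}$ bounds the contribution of $s_j$ by

$$\mathbb E\big[e^{\lambda\psi}(e^{\lambda L_j}-1-\lambda L_j)\big].$$

We have $L_j\le b$ and $\Pr(L_j<-x\mid u)\le e^{-x}$. Since $\psi$ is a function of $u$, this contribution is at most $C\lambda^2b^2\mathbb Ee^{\lambda\psi}$. Consequently,

$$\frac d{d\lambda}\Big(\frac1\lambda\log\mathbb Ee^{\lambda\psi}\Big)=\frac{\operatorname{Ent}e^{\lambda\psi}}{\lambda^2\,\mathbb Ee^{\lambda\psi}}\le Cnb^2.$$

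Integration gives $\log\mathbb Ee^{\kappa\psi}\le\kappa\mathbb E\psi+C\kappa^2nb^2$ for either sign of $\kappa$. The claim follows from $\mathbb E\psi=-\Phi(Bs)-n$ and $\log\alpha\le\kappa$. ∎

#### 5) Finite constellations

Return to the matrices $A_k,D_k,B_k$ of Section VI-A. Suppose that all atoms have probability at least $e^{-b}$, with $b\ge1$. We use (4) as the definition of $\bar I_N$, so the means and variances of the symbols play no role in this part. Choose

$$\kappa=\pm\frac1{8b}\sqrt{K/d},\qquad\Omega=8bd.$$

Both $\mathcal I_k$ and $J_k$ are at most $n_kb$, so $\Omega$ is allowed in both applications of Proposition 1 below.

Put $\xi_k=D_k^{1/2}W_{2,k}B_ks_k$. Apply the proposition with one user, the matrix $\delta D_k$, the input $B_ks_k$ and $f=\mathcal I_k$. Lemma 2 supplies (6). For every $\delta>0$, and trivially for $\delta=0$,

$$\log\mathbb EZ(\sqrt\delta\,\xi_k)\le-\kappa J_k(\delta)+C\kappa^2n_kb^2+C(1+\kappa^2n_k)\log\Omega.$$

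By independence, the sum of these inequalities is (6) for $\omega=(W_{2,k})_k$ and $f=J$, with $\epsilon=CK\log\Omega$. Apply the proposition again with $G_k=W_{1,k}$. Since $A_k^{1/2}W_{1,k}\xi_k=\rho^{-1/2}H_kx_k$, equations (4) and (5) give

$$\mathbb Ee^{-\kappa N(I_N-\bar I_N)}\le e^{CK\log\Omega}$$

for both signs of $\kappa$. Hence

$$\Pr\big(|\kappa|N|I_N-\bar I_N|>CK\log\Omega+x\big)\le e^{-x}.$$

The $L^\nu$ norm of $N(I_N-\bar I_N)$ is thus at most $(CK\log\Omega+\nu)/|\kappa|$. This proves (2) with this value of $b$.

#### 6) General symbols

We need a continuity estimate of the type found in [19]. For square-integrable vectors in $\mathbb C^M$,

$$|\Phi(X')-\Phi(X)|\le2\sqrt M\,\Delta,\qquad\Delta^2=\mathbb E\|X'-X\|^2.\tag{18}$$

To prove it, let $p$ be the density of $y=X+z$. Jensen's inequality gives

$$\log p(y+w)\ge\log p(y)-2\operatorname{Re}\big(w^{\sf H}\mathbb E[z\mid y]\big)-\|w\|^2.$$

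The entropy of $X'+z$ is at most $-\mathbb E\log p(X'+z)$, so $\Phi(X')-\Phi(X)\le2\sqrt M\Delta+\Delta^2$. Subdividing the segment from $X$ to $X'$ removes the quadratic term, and symmetry gives (18).

Let $h=\lceil d+\mathsf{snr}\rceil^{-2}$. Consider the grid of points $h(a+\mathrm ia')$ with integers $|a|,|a'|\le h^{-2}$. Independently for each symbol, replace it by its nearest grid point with probability $1-h^2$, and by a uniform grid point otherwise. The new symbols $\hat s$ are independent, with atoms of probability at least $h^6/9$. Part 5 applies to them with a parameter at most $C\log(d+\mathsf{snr})$.

Each symbol moves by at most $2$ in $L^2$, and by more than $h$ with probability at most $2h^2$. Let $O$ be the event that some symbol moves by more than $h$, so that $\Pr(O)\le2dh^2$. Conditioning on the indicator of $O$ lowers an entropy by an amount between $0$ and $\log2$. Apply (18) on $O$ and on its complement. For every matrix $B$ with at most $d$ rows, this gives

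$$|\Phi(Bs)-\Phi(B\hat s)|\le\log2+2\sqrt d\,\|B\|\big(\sqrt d\,h+\sqrt{4d\Pr(O)}\big)\le1+\frac{8\|B\|}{\sqrt{\mathsf{snr}}}.\tag{19}$$

For $NI_N$, take $B=\rho^{-1/2}[H_1P_1,\dots,H_KP_K]$, for which $\mathbb E\|B\|_F^2=\mathsf{snr}$. The $L^\nu$ norm of a centered Gaussian vector is at most $C\sqrt\nu$ times its $L^2$ norm. Using this for the $W_{1,k}$ and then for the $W_{2,k}$ shows that $NI_N$ changes by at most $C\nu$ in $L^\nu$.

For $N\bar I_N$, apply (S) twice. Only the values $\mathcal I_k(g)$ with $g\le\operatorname{tr}A_k\operatorname{tr}D_k$ matter. In this range $g\|B_k\|^2\le\mathsf{snr}$, so by (19) these values change by at most $9$. Hence $N\bar I_N$ changes by at most $9K$.

Both changes are absorbed in (2), because $K\le d$. This completes the proof of Theorem 2. ∎

### C. Proofs of the corollaries

Corollary 1 follows from (2) with $\nu=1$, and from (2) with $\nu=3$ and the Borel–Cantelli lemma. For Corollary 2, $|\mathbb EI_N-\bar I_N|\le\varepsilon$ holds for every precoder. Apply this at the maximizer and at any competitor.

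For Corollary 3, the first equation of (1) gives $w=n\bar gg$. The other two become $ng=\delta(S-w)$ and $\rho S\delta=N-w$. Eliminating $\delta$ gives the stated conditions. The two determinants in $V$ equal $(1-w/N)^{-N}$ and $(1-w/S)^{-S}$. ∎

### D. Proof of Theorem 3

Both $N\mathbb EI_N$ and (4) are additive over the $K$ groups of antennas, and $\sqrt{Kd}/N=\sqrt{(2+\beta)/M}$. It suffices to treat $K=1$. Choose an integer $\beta>1/\iota'(1)$, and write $\gamma=1/\rho$, $U(\gamma)=\mathbb EI_N$ and $\bar U(\gamma)=\bar I_N$. The function $\bar U$ is concave by (4), and it does not depend on $M$ by Corollary 3.

*The function $\bar U$ has a corner.* Suppose instead that it is differentiable on $(0,\infty)$, so that its derivative is continuous. Take the minimizing solution built in Section VI-A and put $\theta=w/M$. As a function of $\gamma'$, the expression $\log(1+\gamma'q/M)+J^*(q)/M$ lies above $\bar U$ and touches it at $\gamma$. Hence $\gamma\bar U'(\gamma)=\delta q/M=\theta$.

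It follows that $g=\gamma(1-\theta)^2/\beta$ is continuous in $\gamma$, and it tends to zero with $\gamma$. It never equals one, because $\beta g\iota'(g)=\theta<1$. So $g<1$ for all $\gamma$, which forces $\theta\to1$ as $\gamma\to\infty$. Then

$$\bar U=\beta\iota(g)-2\log(1-\theta)-2\theta\to\infty.$$

But $\bar U\le J^*(0)/M\le\beta\sup\iota<\infty$, a contradiction. Therefore there are $\gamma_0,a>0$ with

$$2\bar U(\gamma_0)-\bar U(\gamma_0+h)-\bar U(\gamma_0-h)\ge ah,\qquad0<h<\gamma_0.\tag{20}$$

*The function $U$ bends slowly.* By [16], $MU'(\gamma)$ is the MMSE in estimating $X=H_1x_1$ from $X+z/\sqrt\gamma$ and $H_1$. Let $\gamma'=(1+\epsilon)\gamma$ with $\epsilon>0$ and $M\epsilon^2\le1/2$. At SNR $\gamma'$, the optimal estimator has squared error $\|z-\hat z\|^2/\gamma'$, where $\hat z$ is the posterior mean of $z$. The $L^2$ norm of this error is at most $4\sqrt{M(M+1)}/\gamma'\le6M/\gamma$.

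Use the same estimator at SNR $\gamma$. The $\chi^2$-divergence of $\mathcal{CN}(0,I/\gamma)$ from $\mathcal{CN}(0,I/\gamma')$ is $(1-\epsilon^2)^{-M}-1\le2M\epsilon^2$. By Cauchy–Schwarz,

$$0\le U'(\gamma)-U'(\gamma')\le9\sqrt M\,\epsilon/\gamma.$$

Thus $U'$ is Lipschitz on $[\gamma_0/2,\infty)$ with constant $36\sqrt M/\gamma_0^2$.

Take $h=M^{-1/2}\min\{\gamma_0/2,\ a\gamma_0^2/72\}$. The second difference in (20), computed for $U$, is then at most $ah/2$. So $|U-\bar U|\ge ah/8$ at one of the points $\gamma_0-h$, $\gamma_0$, $\gamma_0+h$. This proves the theorem with $\mathcal R=[2/(3\gamma_0),2/\gamma_0]$. ∎

## References

[1] D. Gesbert, H. Bölcskei, D. Gore and A. Paulraj, "Outdoor MIMO wireless channels: Models and performance prediction," *IEEE Trans. Commun.*, 2002.

[2] J. Hoydis, R. Couillet and M. Debbah, "Asymptotic analysis of double-scattering channels," arXiv:1105.1943.

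[3] J. Hoydis, R. Couillet and M. Debbah, "Iterative deterministic equivalents for the performance analysis of communication systems," arXiv:1112.4167.

[4] X. Zhang and S. Song, "Asymptotic mutual information analysis for double-scattering MIMO channels: A new approach by Gaussian tools," arXiv:2207.12709.

[5] Z. Zhuang, X. Zhang, D. Xu and S. Song, "Fundamental limits of two-hop MIMO channels: An asymptotic approach," arXiv:2402.03772.

[6] T. Tanaka, "A statistical-mechanics approach to large-system analysis of CDMA multiuser detectors," *IEEE Trans. Inf. Theory*, 2002.

[7] M. A. Girnyk, M. Vehkaperä and L. K. Rasmussen, "Large-system analysis of correlated MIMO multiple access channels with arbitrary signaling in the presence of interference," arXiv:1305.4755.

[8] Y. Wu, C.-K. Wen, C. Xiao, X. Gao and R. Schober, "Linear precoding for the MIMO multiple access channel with finite alphabet inputs and statistical CSI," arXiv:1410.2963.

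[9] M. A. Girnyk, M. Vehkaperä and L. K. Rasmussen, "Asymptotic performance analysis of a K-hop amplify-and-forward relay MIMO channel," arXiv:1410.5716.

[10] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact," *IEEE Trans. Inf. Theory*, 2019.

[11] J. Barbier, N. Macris, M. Dia and F. Krzakala, "Mutual information and optimality of approximate message-passing in random linear estimation," arXiv:1701.05823.

[12] J. Barbier, N. Macris, A. Maillard and F. Krzakala, "The mutual information in random linear estimation beyond i.i.d. matrices," arXiv:1802.08963.

[13] M. Gabrié et al., "Entropy and mutual information in models of deep neural networks," arXiv:1805.09785.

[14] H.-B. Chen and J. Xia, "Free energy of multi-layer generalized linear models," arXiv:2108.12615.

[15] J. Barbier and N. Macris, "The adaptive interpolation method: A simple scheme to prove replica formulas in Bayesian inference," arXiv:1705.02780.

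[16] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[17] J. F. Toland, "Duality in nonconvex optimization," *J. Math. Anal. Appl.*, 1978.

[18] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[19] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, 2016.
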